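\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\title{Greedy Sensor Array Design Through Posterior Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the placement of $N$ sensors for observing a far-field scene with a Gaussian prior. Shulkind, Jegelka and Wornell proved two results about greedy placement. It captures a $1-1/e$ fraction of the optimal mutual information, up to a penalty for truncation and discretization. At high signal-to-noise ratio, with a symmetric decreasing prior, it returns the half-wavelength uniform array.

We give short, self-contained proofs of both results by following the posterior variance at a single position. The first comes from one scalar inequality inside the usual greedy recursion. The second comes from the fact that an average is at most its largest term. Neither argument uses a determinant or a matrix inverse. The proofs also give a smaller penalty, and they replace the noiseless limit by a sharp finite threshold.
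\end{abstract}

\section{Introduction}
The positions of the elements of a sensor array determine what it can learn about a scene. When elements are costly and the scene statistics are known, a natural design rule is to add them one at a time, each where it is most informative.

Shulkind, Jegelka and Wornell \cite{sjw} analyzed this rule for far-field sensing. Their approximation guarantee \cite[Corollary III.1]{sjw} compares the greedy design, computed on a grid from finitely many scene coefficients, with the best design for the full scene on the continuous aperture. Their uniform array theorem \cite[Theorem III.2]{sjw} identifies the greedy design at high Signal to Noise Ratio (SNR).

The proof of the guarantee in \cite{sjw} passes through two intermediate optimization problems. Each passage needs a perturbation bound for an $N\times N$ determinant, obtained from matrix norm comparisons and Gershgorin's theorem. A submodularity lemma and the theorem of Nemhauser, Wolsey and Fisher \cite{nwf} finish the argument. The proof of the uniform array theorem sets the noise to zero and treats the first sensor separately. It then computes and inverts the covariance of the earlier readings and simplifies a Schur complement.

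Related questions have been studied for general Gaussian models. Krause, Singh and Guestrin \cite{ksg} obtain a greedy guarantee with an additive error on fine grids, for a different information criterion. Srinivas et al.\ \cite[Lemmas 7.4 and 7.5]{skks} round a whole design to a grid using Lipschitz continuity of the log-determinant. Vakili, Khezeli and Picheny \cite{vkp} handle truncation by factoring a determinant. Alexanderian and Maio \cite{am} treat infinite-dimensional unknowns and a finite candidate set by means of Fredholm determinants. We know of no later proof of either of the two statements in \cite{sjw}.

In this paper we prove both statements in stronger form and with less machinery. For the guarantee, we compare each greedy step directly with the continuous, untruncated optimum. Only a single variance then has to be perturbed, and both intermediate problems disappear. For the uniform array, we track the posterior of the scene coefficients. They remain independent, so there is no covariance matrix to compute.

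Several ingredients are borrowed. The equivalence of greedy information gain and maximum posterior variance is standard \cite[Section 2.2]{skks}. The greedy recursion is that of \cite{nwf}, and its tolerance of additive errors is well known \cite{ksg,sg}. Greedy sensing with arbitrary unit vectors is known to select leading eigenvectors and to preserve the eigenbasis \cite[Section 5.1]{skks}, \cite[Section IV]{bpx}. Our uniform array proof combines that idea with the sinc averaging inequality already used in \cite[Appendix C]{sjw}. Our contribution is the shorter route through these ideas. The proofs assume only Parseval's identity and textbook facts about Gaussian variables and mutual information.

Section \ref{sec:model} sets up the model. Section \ref{sec:design} states and proves the two results. Section \ref{sec:num} compares our threshold with the experiments of \cite{sjw}. The appendices contain one short estimate and a discussion of the hypotheses.

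\section{Problem Formulation}\label{sec:model}
We use the model of \cite{sjw}. Logarithms are natural.

\subsection{Scene and Prior}
The scene is $\beta(\psi)=\sum_{m\in\mathbb Z}\beta_m e^{j2\pi m\psi}$ for $|\psi|\le\frac12$. Its coefficients $\beta_m\sim\mathcal{CN}(0,\sigma_m^2)$ are independent circular complex Gaussians with total power $P\equiv\sum_m\sigma_m^2\in(0,\infty)$. We write $\bm\beta$ for the whole sequence.

\subsection{Far-Field Response}
At wavelength $\lambda$, the field at $x\in\mathbb R$ is
\begin{align}
r(x)=\int_{-1/2}^{1/2}\beta(\psi)e^{j4\pi x\psi/\lambda}\,d\psi=\sum_m k_m(x)\beta_m,
\qquad k_m(x)\equiv\sinc\Big(m+\frac{2x}{\lambda}\Big),
\end{align}
where $\sinc t=\sin(\pi t)/(\pi t)$. The real vector $\bm k(x)=(k_m(x))_m$ lists the Fourier coefficients of $\psi\mapsto e^{j4\pi x\psi/\lambda}$. Parseval's identity and $|e^{js}-e^{jt}|\le|s-t|$ therefore give
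\begin{align}\label{eq:parseval}
\|\bm k(x)\|=1,\qquad
\|\bm k(x)-\bm k(y)\|\le\frac{4\pi|x-y|}{\lambda\sqrt{12}}\le\frac{4|x-y|}{\lambda}.
\end{align}
We call the positions $z_m\equiv-m\lambda/2$ \emph{lattice points}. At a lattice point, $r(z_m)=\beta_m$. At any other position, no $k_m(x)$ vanishes.

\subsection{Exact and Truncated Observations}
Fix a set $\mathcal M\subseteq\mathbb Z$ of retained indices, finite or not, and put
\begin{align}
\hat r(x)\equiv\sum_{m\in\mathcal M}k_m(x)\beta_m,\qquad
\epsilon\equiv\sum_{m\notin\mathcal M}\sigma_m^2 .
\end{align}
An \emph{exact reading} at $x$ is $r(x)+w$, and a \emph{truncated reading} is $\hat r(x)+w$. Every reading has its own noise $w\sim\mathcal{CN}(0,\sigma_w^2)$, with $\sigma_w>0$, independent of everything else. For a finite set $\mathcal S$ of positions, $\tilde{\bm f}_{\mathcal S}$ denotes the exact readings and $\hat{\bm f}_{\mathcal S}$ the truncated ones.

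All these variables are jointly circular Gaussian. Conditional variances are thus deterministic, and they cannot increase when more readings are given.

\section{Greedy Array Design}\label{sec:design}
\subsection{The Cost Function and Its Increments}
Given an aperture $\mathcal A\subseteq\mathbb R$ and a budget of $N$ sensors, the benchmark is
\begin{align}
I^\star\equiv\sup_{\mathcal T\subseteq\mathcal A,\ |\mathcal T|\le N}I(\tilde{\bm f}_{\mathcal T};\bm\beta).
\end{align}
The greedy algorithm uses a candidate set $\mathcal V\subseteq\mathcal A$ with $|\mathcal V|\ge N$ and the objective $G(\mathcal S)\equiv I(\hat{\bm f}_{\mathcal S};\bm\beta)$. By independence, restricting $\bm\beta$ to $\mathcal M$ would not change $G$. Starting from $\mathcal S=\emptyset$, the algorithm repeatedly adds a point $x\in\mathcal V\setminus\mathcal S$ that maximizes $G(\mathcal S\cup\{x\})$. Its output after $N$ steps is $\mathcal S^{\rm gr}$.

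\begin{lemma}\label{lem:gain}
Let $\bm Y$ be a finite collection of readings of either kind, and let $y=s+w$ be one more, where $s$ is $r(x)$ or $\hat r(x)$. Then
\begin{align*}
I(\bm Y,y;\bm\beta)-I(\bm Y;\bm\beta)=\log\Big(1+\frac{\Var(s\mid\bm Y)}{\sigma_w^2}\Big).
\end{align*}
\end{lemma}
\begin{proof}
By the chain rule, the left side is $H(y\mid\bm Y)-H(y\mid\bm Y,\bm\beta)$. These are the differential entropies of scalar circular Gaussians with variances $\Var(s\mid\bm Y)+\sigma_w^2$ and $\sigma_w^2$.
\end{proof}

Each greedy step therefore maximizes, over $\mathcal V\setminus\mathcal S$, the posterior variance
\begin{align}
v_{\mathcal S}(x)\equiv\Var\big(\hat r(x)\mid\hat{\bm f}_{\mathcal S}\big).
\end{align}

\subsection{Truncation and Discretization}
One inequality accounts for both approximations.

\begin{lemma}\label{lem:move}
For every finite $\mathcal S$ and all $x,y\in\mathbb R$,
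\begin{align*}
\Var\big(r(x)\mid\hat{\bm f}_{\mathcal S}\big)\le v_{\mathcal S}(y)+\epsilon+\frac{4P|x-y|}{\lambda}.
\end{align*}
\end{lemma}
\begin{proof}
See Appendix \ref{app:move}.
\end{proof}

\subsection{The Approximation Guarantee}
\begin{theorem}\label{thm:guarantee}
Let $\mathcal V$ be finite, and suppose that every point of $\mathcal A$ has at least $N$ points of $\mathcal V$ within distance $\rho$. Put $\eta\equiv\epsilon+4P\rho/\lambda$. Then
\begin{align}\label{eq:guarantee}
G(\mathcal S^{\rm gr})\ge\Big(1-\frac1e\Big)\Big[I^\star-N\log\Big(1+\frac{\eta}{\sigma_w^2}\Big)\Big].
\end{align}
\end{theorem}
\begin{proof}
Fix $\mathcal T\subseteq\mathcal A$ with $|\mathcal T|\le N$. Let $\mathcal S$ be the greedy set after $n<N$ steps, let $G_n$ be its value, and let $p=\max_{y\in\mathcal V\setminus\mathcal S}v_{\mathcal S}(y)$. By Lemma \ref{lem:gain}, $G_{n+1}-G_n=\log(1+p/\sigma_w^2)$.

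Every $x\in\mathcal T$ has an unused candidate within distance $\rho$, so $\Var(r(x)\mid\hat{\bm f}_{\mathcal S})\le p+\eta$ by Lemma \ref{lem:move}. Further conditioning preserves this bound. Append the exact readings at $\mathcal T$ to $\hat{\bm f}_{\mathcal S}$ one at a time. Lemma \ref{lem:gain} gives
\begin{align*}
I(\tilde{\bm f}_{\mathcal T};\bm\beta)\le I(\hat{\bm f}_{\mathcal S},\tilde{\bm f}_{\mathcal T};\bm\beta)
&\le G_n+N\log\Big(1+\frac{p+\eta}{\sigma_w^2}\Big)\\
&\le G_n+N(G_{n+1}-G_n)+N\log\Big(1+\frac{\eta}{\sigma_w^2}\Big),
\end{align*}
where the last step uses $1+a+b\le(1+a)(1+b)$ for $a,b\ge0$.

With $B\equiv I(\tilde{\bm f}_{\mathcal T};\bm\beta)-N\log(1+\eta/\sigma_w^2)$, this reads $B-G_{n+1}\le(1-\frac1N)(B-G_n)$. Since $G_0=0$, for $B\ge0$ we get $B-G_N\le(1-\frac1N)^NB\le B/e$. Thus $G_N\ge(1-1/e)B$, which also holds trivially for $B<0$. Take the supremum over $\mathcal T$.
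\end{proof}

The guarantee of \cite{sjw} is a weakening of \eqref{eq:guarantee}.

\begin{corollary}[{\cite[Corollary III.1]{sjw}}]\label{cor:sjw}
Let $\mathcal V$ be a finite grid whose adjacent points are $\delta$ apart, with every point of $\mathcal A$ within $\delta$ of $\mathcal V$. If $\epsilon<\sigma_w^2N^{-3/2}$, then
\begin{align*}
G(\mathcal S^{\rm gr})\ge\Big(1-\frac1e\Big)\Big[I^\star-N\log\frac{\lambda\sigma_w^2+4\delta P(1+\delta)N^{3/2}}{\lambda\sigma_w^2-\epsilon\lambda N^{3/2}}\Big].
\end{align*}
\end{corollary}
\begin{proof}
Each grid point belongs to a run of $N$ consecutive grid points, so we may take $\rho=N\delta$. The fraction above is $(1+a)/(1-b)$, where $a=4\delta P(1+\delta)N^{3/2}/(\lambda\sigma_w^2)$ and $b=\epsilon N^{3/2}/\sigma_w^2<1$. It is at least $1+a+b\ge1+\eta/\sigma_w^2$.
\end{proof}

The proof in \cite{sjw} assumes that the grid covers the aperture to within $\delta/2$, so its setting is included. Theorem \ref{thm:guarantee} itself needs no restriction on $\epsilon$. It also applies, with $\rho=N\delta$, to any finite union of intervals that each hold at least $N$ grid points. Because we never round a whole design, we need not consider two sensors being rounded to the same position.

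\subsection{The Ideal Setting: Half-Wavelength Arrays}
We now identify the greedy design when the noise is small. Put $L\equiv\lfloor N/2\rfloor$.

\begin{theorem}\label{thm:uniform}
Let $\sigma_m^2=\sigma_{-m}^2$ be nonincreasing in $|m|$. Let $\mathcal M\subseteq\mathbb Z$ and $\mathcal V\subseteq\mathbb R$ be any sets, finite or not, with $m\in\mathcal M$ and $z_m\in\mathcal V$ for all $|m|\le L$. Suppose that
\begin{align}\label{eq:threshold}
\tau\equiv\frac{\sigma_0^2\sigma_w^2}{\sigma_0^2+\sigma_w^2}<\sigma_L^2 .
\end{align}
Then every greedy step selects an unused lattice point $z_m$ of largest prior variance $\sigma_m^2$. If ties are resolved toward the origin, the output is the $\lambda/2$-spaced uniform array consisting of $N$ lattice points nearest to $x=0$.
\end{theorem}
\begin{proof}
Suppose that the current set is $\mathcal S=\{z_m:m\in J\}$ with $|J|<N$, as it is at the start with $J=\emptyset$. Each reading is a noisy copy of a single coefficient. Given the readings, the coefficients are therefore still independent, with variances
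\begin{align*}
d_m=\sigma_m^2\quad(m\notin J),\qquad
d_m=\frac{\sigma_m^2\sigma_w^2}{\sigma_m^2+\sigma_w^2}\le\tau\quad(m\in J).
\end{align*}
Let $\ell$ be an index of least modulus outside $J$. Then $|\ell|\le L$, so $d_\ell\ge\sigma_L^2>\tau$ and $d_\ell$ is the largest of the $d_m$. Since $\sum_m k_m(x)^2=1$,
\begin{align}\label{eq:average}
v_{\mathcal S}(x)=\sum_{m\in\mathcal M}k_m(x)^2d_m\le d_\ell=v_{\mathcal S}(z_\ell)\qquad\text{for all }x\in\mathbb R.
\end{align}
Off the lattice the inequality is strict, because no $k_m(x)$ vanishes and $d_m\to0$. The maximizers in $\mathcal V$ are thus unused lattice points of prior variance $\sigma_\ell^2$, and $z_\ell$ is one nearest to the origin. Induction on $|J|$ completes the proof.
\end{proof}

Since $\tau<\sigma_w^2$, condition \eqref{eq:threshold} holds as soon as $P/\sigma_w^2\ge P/\sigma_L^2$. The conclusion is the same for $\mathcal M=\{-M,\ldots,M\}$ with any $M\ge L$, for $\mathcal M=\mathbb Z$, and for any refinement of $\mathcal V$ up to $\mathbb R$ itself. We therefore recover \cite[Theorem III.2]{sjw}, which is the limit of infinite SNR, infinite $M$ and dense $\mathcal V$. As in the proof given there, the array is symmetric for odd $N$ and has one extra endpoint for even $N$.

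Our statement makes explicit three conventions left implicit in \cite{sjw}: ties are resolved favorably, $\sigma_L>0$, and the lattice points are candidates. Appendix \ref{app:sharp} shows that the first two cannot be dropped and that the threshold \eqref{eq:threshold} is sharp. Appendix \ref{app:dense} treats dense grids that miss the lattice.

\section{Numerical Comparison}\label{sec:num}
The experiments in \cite[Section V]{sjw} use $N=11$, $\lambda=1$, a grid of spacing $1/16$ on $[-3.5,3.5]$, and the prior $\sigma_m^2=\sigma_0^2/m^2$ for $m\ne0$. They define the SNR as $P/(N\sigma_w^2)$. Condition \eqref{eq:threshold} is equivalent to $\sigma_w^{-2}>\sigma_L^{-2}-\sigma_0^{-2}$, which here becomes
\begin{align}
\mathrm{SNR}>\frac{24}{11}\Big(1+\frac{\pi^2}{3}\Big)\approx9.36,
\end{align}
or about $9.7$ dB. This agrees with the designs reported there, which are uniform at $10$ dB and above and begin to cluster at lower SNR.

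\section{Concluding Remarks}
Both results of \cite{sjw} follow from elementary properties of the posterior variance. It changes little when one sensor is moved or the discarded coefficients are restored, which gives the approximation guarantee. After lattice readings it is an average of coefficient variances, which gives the uniform array. Like its predecessor, Theorem \ref{thm:uniform} describes the greedy output and does not assert that this output is optimal among all designs.

\appendices
\section{Proof of Lemma \ref{lem:move}}\label{app:move}
The tail $r(x)-\hat r(x)$ is independent of $(\hat r(x),\hat{\bm f}_{\mathcal S})$. Its variance is at most $\epsilon$ because $|k_m(x)|\le1$. Hence $\Var(r(x)\mid\hat{\bm f}_{\mathcal S})\le v_{\mathcal S}(x)+\epsilon$.

Let $\bm C$ be the posterior covariance of the retained coefficients, padded with zeros, so that $v_{\mathcal S}(x)=\bm k(x)^\top\bm C\bm k(x)$. It is real and symmetric, since the prior covariance and the measurement vectors are real. It is dominated by the prior covariance, so $0\preceq\bm C\preceq P\bm I$, that is, $\|\bm C-\frac P2\bm I\|\le\frac P2$. For the unit vectors $\bm a=\bm k(x)$ and $\bm b=\bm k(y)$, \eqref{eq:parseval} now gives
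\begin{align*}
v_{\mathcal S}(x)-v_{\mathcal S}(y)=(\bm a-\bm b)^\top\Big(\bm C-\frac P2\bm I\Big)(\bm a+\bm b)
\le P\|\bm a-\bm b\|\le\frac{4P|x-y|}{\lambda}.
\end{align*}
Adding the two bounds proves the lemma.

\section{Necessity of the Hypotheses}\label{app:sharp}
Neither this appendix nor the next is used in the proofs above.

\emph{The threshold.} In the setting of Theorem \ref{thm:uniform}, suppose instead that $\tau>\sigma_L^2$, which forces $L\ge1$. Every sufficiently small $x\ne0$ is off the lattice and satisfies $k_0(x)^2\tau>\sigma_L^2$. Suppose that $\mathcal V$ contains such an $x$. As long as only lattice points have been selected, the coefficients remain independent and $d_0\ge\tau$. Hence
\begin{align*}
v_{\mathcal S}(x)\ge k_0(x)^2\tau>\sigma_L^2\ge v_{\mathcal S}(z_m)\qquad\text{for all }|m|\ge L.
\end{align*}
There are only $2L-1<N$ other lattice points, so every greedy run leaves the lattice.

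\emph{Zero variances.} In particular, if $\sigma_L=0$, the uniform array conclusion fails on fine grids at every positive noise level. If one instead sets $\sigma_w=0$ and maximizes $v_{\mathcal S}$, as in \cite[Appendix C]{sjw}, then $d_m=0$ for $m\in J$ and \eqref{eq:average} holds even when $\sigma_L=0$. The uniform array is then a possible output for every symmetric nonincreasing prior.

\emph{Ties.} If $\sigma_0=\sigma_1=\sigma_2$ and $N=3$, arbitrary tie-breaking can return $\{z_{-2},z_0,z_2\}$. The tie rule is unnecessary when $\sigma_L>\sigma_{L+1}$ and, for even $N$, also $\sigma_{L-1}>\sigma_L$. In that case any $N$ indices of largest variance are $N$ indices nearest to zero.

\emph{Gaps in the grid.} Corollary \ref{cor:sjw} does not extend to grids with arbitrary gaps. Take $N=3$, $\sigma_0=\sigma_w=1$, all other $\sigma_m=0$, and $\epsilon=0$. Let $\mathcal A=[-\delta/2,\delta/2]\cup\{z_1,z_2\}$ and $\mathcal V=\{z_0,z_1,z_2\}$. Then $G(\mathcal S^{\rm gr})=\log2$, while clustering three sensors near the origin gives $I^\star=\log4$. The penalty vanishes as $\delta\to0$, and $\log2<(1-1/e)\log4$.

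\section{Dense Grids That Miss the Lattice}\label{app:dense}
Keep the prior of Theorem \ref{thm:uniform} and assume \eqref{eq:threshold}. Let $\mathcal V_i$ be finite sets with $\operatorname{dist}(x,\mathcal V_i)\to0$ for every $x\in\mathbb R$, and let $\mathcal M_i$ increase to $\mathbb Z$. We show that every subsequence of the corresponding greedy runs has a further subsequence converging to a greedy run for $\mathcal V=\mathbb R$ and $\mathcal M=\mathbb Z$. Theorem \ref{thm:uniform} describes all such limits. In particular, they are uniform arrays under the strict inequalities in the paragraph on ties above.

Suppose that the first $n<N$ selections converge to those of a limiting run, forming the lattice set $\mathcal S$. Let $\bm K_i$ have the $n$ selected vectors $\bm k(x)^\top$ as rows, and let $\bm D_i$ be the prior covariance with the entries outside $\mathcal M_i$ set to zero. Both converge in operator norm, by \eqref{eq:parseval} and $\sigma_m\to0$. So does the posterior covariance
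\begin{align*}
\bm D_i-\bm D_i\bm K_i^\top(\bm K_i\bm D_i\bm K_i^\top+\sigma_w^2\bm I)^{-1}\bm K_i\bm D_i .
\end{align*}
Since $\|\bm k(x)\|=1$, the posterior variance functions converge to $v_{\mathcal S}$ uniformly on $\mathbb R$.

By \eqref{eq:average} and dominated convergence, $v_{\mathcal S}$ is continuous, vanishes at infinity, and attains a positive maximum at some $z_\ell\notin\mathcal S$. Points of $\mathcal V_i$ approaching $z_\ell$ are eventually unused, so the next selections $x_i$ satisfy $v_{\mathcal S}(x_i)\to\max v_{\mathcal S}$. The $x_i$ are therefore bounded, and a subsequence converges to a maximizer of $v_{\mathcal S}$. Induction on $n$ proves the claim.

\end{document}
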